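\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mono}{\textsc{Mono-Sub-MP}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\symopt}{\mathrm{OPT}_{\mathrm{Sym}}}
\newcommand{\symgap}{\textnormal{Sym-Gap}}
\newcommand{\val}{\mathrm{val}}

\title{Improved Approximation and Inapproximability for\\
Monotone Submodular Multiway Partition}
\author{Claude}
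\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone submodular multiway partition (\mono) asks for a partition $V_1,\ldots,V_k$ of a ground set that separates $k$ given terminals and minimizes $\sum_i f(V_i)$, where $f$ is a monotone submodular function accessed through an evaluation oracle. Bi, Chandrasekaran, and Joshi placed the best achievable approximation factor between $10/9$ and $4/3$. We improve both bounds. We give a polynomial-time $1.29$-approximation, and we prove that every constant factor below an explicit number $\alpha^*>1.212$ requires exponentially many queries. The algorithm rounds the Lov\'asz relaxation with correlated two-valued thresholds. The hard instances are built from tensor products of Vandermonde vectors. We also show that $\alpha^*$ is exactly the worst-case loss in rounding a half-integral solution of the relaxation.
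\end{abstract}

\section{Introduction}

Let $V$ be a finite set. We call $f:2^V\to\R$ \emph{submodular} if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$, \emph{monotone} if $A\subseteq B$ implies $f(A)\le f(B)$, and \emph{normalized} if $f(\emptyset)=0$. Given distinct terminals $t_1,\ldots,t_k\in V$, a \emph{multiway partition} is a partition $V_1,\ldots,V_k$ of $V$ in which $t_i\in V_i$ for all $i\in[k]$. Its cost is $\sum_{i=1}^k f(V_i)$. The subject of this paper is \mono, the problem of finding a cheapest multiway partition when $f$ is normalized, monotone, and submodular. The function is available only through an oracle that reports $f(S)$ on query $S$. We write $\opt(f)$ for the minimum cost and $n$ for the size of the ground set, and we refer to the indices in $[k]$ as \emph{labels}.

\paragraph{Motivations and Connections.}
Multiway partition with a submodular objective goes back to Zhao, Nagamochi, and Ibaraki~\cite{ZNI05}. Bi, Chandrasekaran, and Joshi~\cite{BCJ24} singled out the monotone case. It includes splitting the rows of a matrix, or the elements of a matroid, into parts of small total rank. It also includes splitting the vertices of a hypergraph into parts of small total coverage. For the coverage function of a graph, the cost of a partition is the weight of its multiway cut plus the total edge weight, so \mono{} is NP-hard.

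Two neighboring problems serve as benchmarks. The graph coverage case has a $9/8$-approximation~\cite{BCJ24}. Monotone submodular $k$-partition, which has no terminals and only requires $k$ non-empty parts, has approximation threshold $4/3$ in the oracle model~\cite{San20,CW23}.

\paragraph{Approximability.}
For general non-negative submodular functions, Chekuri and Ene~\cite{CE11} obtained a $2$-approximation from a convex relaxation based on the Lov\'asz extension. Ene, Vondr\'ak, and Wu~\cite{EVW13} sharpened the factor to $2-2/k$ and proved a matching oracle lower bound. For \mono, Bi, Chandrasekaran, and Joshi~\cite{BCJ24} rounded the same relaxation within a factor of $4/3$ and showed that their rounding does no better. They also proved that a $(10/9-\epsilon)$-approximation needs exponentially many queries. These are the best published bounds that we know of; see also the summary of algorithms in~\cite{BCKS25}. The interval $[10/9,4/3]$ contains both benchmarks above.

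\subsection{Results and Techniques}

We begin with the algorithmic result.

\begin{theorem}\label{thm:upper}
There is a polynomial-time $1.29$-approximation algorithm for \mono.
\end{theorem}

The rounding in~\cite{BCJ24} draws one threshold from $[1/4,1]$ and offers each element to the labels whose fractional value reaches it. The unassigned elements are paid for by the part of the fractional objective that lies below $1/4$. The bottleneck is an element split evenly between two labels, which remains unassigned with probability $2/3$. Giving the labels different thresholds lowers this probability. However, the possible unassigned sets are then no longer nested, and the telescoping arguments of~\cite{CE11,BCJ24} depend on their being nested.

We let each label choose independently between two thresholds, where the pair of thresholds is random and common to all labels. Independent thresholds and mixtures of rounding schemes are familiar from multiway cut~\cite{KKSTY04,SV14,BHPZ26}, where the analysis can treat one edge at a time. To handle a general monotone submodular function, we write $f=w+g$. Here $w$ is modular and non-negative, and $g$ is a non-negative submodular function that vanishes on a suitable chain. We enlarge the unassigned set to a set defined by a counting condition. Its $g$-value can then be bounded by uncrossing, and its $w$-value can be bounded one element at a time.

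For the lower bound, let $p^*$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:pstar}
p^*\bigl(3+2\ln(1/p^*)\bigr)=2,\qquad\text{and let}\qquad \alpha^*:=1+\frac{p^*}{2}.
\end{equation}
The function $p(3+2\ln(1/p))$ increases from $0$ to $3$ on $(0,1]$, and its value at $0.424$ is $1.9996\ldots$. Thus $p^*$ is well defined and $\alpha^*>1.212$. Numerically, $\alpha^*\approx1.21207$.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Every algorithm for \mono, possibly randomized, whose expected cost is always at most $(\alpha^*-\epsilon)\opt(f)$ makes $2^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.
\end{theorem}

The proof uses Vondr\'ak's symmetry gap method~\cite{Von13}. As in~\cite{EVW13,BCJ24}, the elements form a square grid and the symmetry is transposition. The function in~\cite{BCJ24} is a sum of terms that each depend on a single row or column. Ours is an average of rank functions of tensor products of Vandermonde vectors, so that a few rows span the whole grid. We choose the distribution of the dimension so that a symmetric solution gains essentially nothing from the choice of how many labels keep their own row and column.

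Theorems~\ref{thm:upper} and~\ref{thm:lower} separate \mono{} from both benchmarks: it is strictly easier to approximate than monotone submodular $k$-partition, and strictly harder than its graph coverage case. We do not determine the exact threshold. We do determine the exact loss in rounding \emph{half-integral} solutions, meaning those with all coordinates in $\{0,1/2,1\}$.

\begin{theorem}\label{thm:half}
Every half-integral solution of the Lov\'asz relaxation of \mono{} can be rounded to a multiway partition whose expected cost is at most $\alpha^*$ times the value of the solution. This statement is false for every constant smaller than $\alpha^*$.
\end{theorem}

It follows that no instance whose symmetry is a single involution, such as transposition, has a larger symmetry gap than $\alpha^*$ (Corollary~\ref{cor:limit}). Table~\ref{tab:results} collects the bounds.

\begin{table}[H]
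\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Lower Bound} & \textbf{Upper Bound}\\ \hline
\mono, previously & $1.111$ \cite{BCJ24} & $4/3$ \cite{BCJ24}\\ \hline
\mono, this paper & $1.212$ (Thm~\ref{thm:lower}) & $1.29$ (Thm~\ref{thm:upper})\\ \hline
Integrality gap of the relaxation & $\alpha^*$ (Thm~\ref{thm:half}) & $1.29$ (Thm~\ref{thm:round})\\ \hline
Rounding half-integral solutions & $\alpha^*$ (Thm~\ref{thm:half}) & $\alpha^*$ (Thm~\ref{thm:half})\\ \hline
\end{tabular}
\caption{Old and new bounds. The first two lower bounds hold in the oracle model.}
\label{tab:results}
\end{table}

\section{Monotone Submodular Multiway Partition}

Section~\ref{sec:alg} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:lower}. The two can be read independently. Both use the fact that a non-negative submodular function is subadditive. We write $s_+$ for $\max\{s,0\}$.

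\subsection{Approximation Algorithm}\label{sec:alg}

The Lov\'asz relaxation is
\begin{equation}\label{eq:rel}\tag{Rel}
\begin{aligned}
\text{minimize}\quad &\val(x):=\sum_{i=1}^k\int_0^1 f(\{v: x(v,i)\ge\theta\})\,d\theta\\
\text{subject to}\quad &\sum_{i=1}^k x(v,i)=1\ \ (v\in V),\qquad x(t_i,i)=1\ \ (i\in[k]),\qquad x\ge0.
\end{aligned}
\end{equation}
Its optimum is at most $\opt(f)$, and an optimal solution can be found in polynomial time~\cite{CE11}. Given a feasible $x$, we scale each coordinate by $129$ and split it into a lower and an upper part:
\[
y_i(v):=\min\{129\,x(v,i),\,29\},\qquad z_i(v):=129\,x(v,i)-y_i(v)\in[0,100].
\]
The algorithm applies thresholds to the upper parts. The lower parts will pay for the unassigned elements. The thresholds come from the five schemes in Table~\ref{tab:schemes}, whose last column is used only in the analysis.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c||c|}
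\hline
Scheme & weight $\mu$ & $p$ & low threshold $a$ & high threshold $c$ & level $r$\\ \hline
1 & $11.4$ & $1/3$ & $7.6t$ & $35.5+3.8t$ & $29-3.8t$\\
2 & $8$ & $1/5$ & $14-6.4t$ & $14+1.6t$ & $25.2-1.6t$\\
3 & $16$ & $1/2$ & $15.6+8t$ & $39.3+8t$ & $25.2-8t$\\
4 & $11.9$ & $0$ & $23.6+11.9t$ & $c=a$ & $29$\\
5 & $52.7$ & $0$ & $47.3+52.7t$ & $c=a$ & $29$\\ \hline
\end{tabular}
\caption{The rounding schemes, with parameter $t\in[0,1)$. The weights sum to $100$.}
\label{tab:schemes}
\end{table}

\begin{algorithm}[H]
\caption{Rounding with two-valued thresholds}\label{alg:main}
\begin{algorithmic}
\State Pick a scheme, each with probability $\mu/100$, and pick $t\in[0,1)$ uniformly
\State Form $P\subseteq[k]$ by including each label independently with probability $p$
\State Set $\phi_i\gets c$ for $i\in P$ and $\phi_i\gets a$ for $i\notin P$
\State Set $S_i\gets\{v: z_i(v)>\phi_i\}$ for $i\in[k]$, and $U\gets V\setminus\bigcup_i S_i$
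\State Put each $v\notin U$ in the part $V_i$ with the least $i$ such that $v\in S_i$, and add $U$ to $V_k$
\State \Return $V_1,\ldots,V_k$
\end{algorithmic}
\end{algorithm}

All thresholds lie in $[0,100)$. Hence $t_i$ belongs to $S_i$ and to no other $S_j$, and the output is a multiway partition. Theorem~\ref{thm:upper} follows from the next theorem; Remark~\ref{rem:derand} explains how to remove the randomness.

\begin{theorem}\label{thm:round}
For every feasible solution $x$ of \eqref{eq:rel}, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\Bigl[\sum_{i=1}^k f(V_i)\Bigr]\le1.29\,\val(x).
\]
\end{theorem}

We first record the marginal distribution of a threshold.

\begin{lemma}\label{lem:uniform}
Each $\phi_i$ is uniformly distributed on $[0,100]$.
\end{lemma}
\begin{proof}
In every scheme, $a$ is uniform on an interval of length $\mu(1-p)$. In Schemes 1--3, $c$ is uniform on an interval of length $\mu p$. So each of these eight intervals contributes density $1/100$. They are the intervals between consecutive numbers in the list $0,\ 7.6,\ 14,\ 15.6,\ 23.6,\ 35.5,\ 39.3,\ 47.3,\ 100$.
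\end{proof}

The main task is to bound $\E[f(U)]$.

\paragraph{Notation.}
For $r\in(0,29]$, let $Y_i(r):=\{v:y_i(v)\ge r\}$. For $v\in V$, let
\[
u(v):=\sum_{i=1}^k z_i(v)=129-\sum_{i=1}^k y_i(v).
\]
A label with $z_i(v)>0$ has $y_i(v)=29$. Therefore $u(v)\in[0,100]$, and at most $m(u(v))$ labels have $z_i(v)>0$, where
\[
m(u):=\lfloor(129-u)/29\rfloor\in\{1,2,3,4\}.
\]
List the elements as $v_1,\ldots,v_n$ in non-decreasing order of $u$. A \emph{prefix} is a set $\{v_1,\ldots,v_j\}$ with $0\le j\le n$. Let $w$ be Edmonds' greedy vector~\cite{Edm70} for this order, and let $g$ be the remainder:
\[
w(v_j):=f(\{v_1,\ldots,v_j\})-f(\{v_1,\ldots,v_{j-1}\}),\qquad w(S):=\sum_{v\in S}w(v),\qquad g:=f-w.
\]
The following facts are standard.

\begin{proposition}\label{prop:g}
The vector $w$ is non-negative. The function $g$ is non-negative and submodular, and it vanishes on every prefix. Moreover, let $X_1,\ldots,X_s\subseteq V$, let $j\ge1$, and let $L$ consist of the elements that lie in $X_\ell$ for at least $j$ indices $\ell$. Then $g(L)\le\sum_\ell g(X_\ell)$.
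\end{proposition}
\begin{proof}
Monotonicity gives $w\ge0$. Clearly $g$ is submodular and vanishes on prefixes. If we build a set $S$ by adding its elements in the listed order, then adding $v$ raises $f$ by at least $w(v)$, by submodularity. Hence $g(S)\ge0$.

For the last statement, repeatedly replace two incomparable sets of the family by their union and intersection. This preserves the number of sets containing each element and does not increase $\sum_\ell g(X_\ell)$. It strictly increases $\sum_\ell|X_\ell|^2$, so the process ends with a chain. The set $L$ is a member of this chain or is empty, and $g\ge0$.
\end{proof}

We now enlarge $U$. Given the scheme and $t$, define
\[
\kappa(u):=\min\bigl\{j\in\{0,\ldots,m(u)\}:\ m(u)\,a+j(c-a)\ge u\bigr\},
\]
with $\kappa(u):=\infty$ if no such $j$ exists. Since $m(u)$ is non-increasing in $u$ and $a\ge0$, the function $\kappa$ is non-decreasing. With $r$ taken from Table~\ref{tab:schemes}, let
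\[
U^+:=\bigl\{v\in V:\ |\{i\in P: v\in Y_i(r)\}|\ge\kappa(u(v))\bigr\}.
\]

\begin{lemma}\label{lem:contain}
We always have $U\subseteq U^+$.
\end{lemma}
\begin{proof}
Let $v\in U$, let $N:=\{i:z_i(v)>0\}$, and let $j:=|N\cap P|$. Then $j\le|N|\le m(u(v))$ and
\[
u(v)=\sum_{i\in N}z_i(v)\le\sum_{i\in N}\phi_i=|N|a+j(c-a)\le m(u(v))\,a+j(c-a).
\]
So $\kappa(u(v))\le j$. Every $i\in N$ has $y_i(v)=29\ge r$, and hence $v\in U^+$.
\end{proof}

The next two lemmas bound the $g$-value and the $w$-value of $U^+$.

\begin{lemma}\label{lem:gpart}
$\displaystyle \E[g(U^+)]\le\frac1{100}\sum_{i=1}^k\int_0^{29}g(Y_i(r))\,dr$.
\end{lemma}
\begin{proof}
Let $Z$ be the prefix $\{v:u(v)\le42\}$. Fix the scheme, $t$, and $P$. Put $X_i:=Y_i(r)\cap Z$ in Scheme~2, put $X_i:=Y_i(r)\cup Z$ in Scheme~3, and put $X_i:=Y_i(r)$ otherwise. Replacing $Y_i(r)$ by $X_i$ in the definition of $U^+$ does not change $U^+$. Indeed, in Scheme~2 every $u>42$ has $m(u)c\le2\cdot15.6<u$, so $\kappa=\infty$ outside $Z$. In Scheme~3 every $u\le42$ has $m(u)a\ge3\cdot15.6>u$, so $\kappa=0$ on $Z$.

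The sets $K_j:=\{v:\kappa(u(v))\le j\}$, for $0\le j\le4$, are prefixes. Let $L$ consist of the elements that lie in at least four members of the family $K_0,K_1,K_2,K_3,(X_i)_{i\in P}$. An element with $\kappa(u(v))=j\le4$ lies in exactly $4-j$ of $K_0,\ldots,K_3$. Therefore $U^+=L\cap K_4$, and Proposition~\ref{prop:g} gives
\begin{equation}\label{eq:pointwise}
g(U^+)\le g(L)+g(K_4)\le\sum_{i\in P}g(X_i).
\end{equation}

In Schemes 4 and 5 the set $P$ is empty. In each other scheme, $r$ is uniform on an interval of length $\mu p$. Taking expectations in \eqref{eq:pointwise}, we obtain
\[
100\,\E[g(U^+)]\le\sum_{i=1}^k\left(\int_{25.2}^{29}g(Y_i(r))\,dr+\int_{23.6}^{25.2}g(Y_i(r)\cap Z)\,dr+\int_{17.2}^{25.2}g(Y_i(r)\cup Z)\,dr\right).
\]
The lemma follows because $g\ge0$ and $g(Y\cap Z)+g(Y\cup Z)\le g(Y)+g(Z)=g(Y)$ for every $Y\subseteq V$.
\end{proof}

\begin{lemma}\label{lem:wpart}
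Every $v\in V$ satisfies $\Pr[v\in U^+]\le\frac1{100}\sum_{i=1}^k y_i(v)$.
\end{lemma}
\begin{proof}
Write $u:=u(v)$, $m:=m(u)$, $\kappa:=\kappa(u)$, and $C:=100\Pr[v\notin U^+]$. We must show that $C\ge u-29$, so we may assume $u>29$. Let $\nu(r)$ be the number of labels $i$ with $y_i(v)\ge r$. One of the numbers $y_i(v)$ equals $29$, and the others sum to $100-u$. Hence
\begin{equation}\label{eq:nu}
1\le\nu(r)\le1+\frac{100-u}{r}\qquad\text{for all }r\in(0,29].
\end{equation}
Given the scheme and $t$, let $q(s):=\Pr[\mathrm{Bin}(s,p)<\kappa]$. This is non-increasing in $s$, and
\begin{equation}\label{eq:C}
C=\sum_{\text{schemes}}\mu\int_0^1q(\nu(r))\,dt.
\end{equation}

We compare $q(\nu(r))$ with $q(m)$. For $0\le j\le m$, we have $j<\kappa$ exactly when $(m-j)a+jc<u$. Thus, for each scheme,
\begin{equation}\label{eq:terms}
\mu\int_0^1q(m)\,dt=\sum_{j=0}^m\mu\binom mjp^j(1-p)^{m-j}\cdot\Pr_t\bigl[(m-j)a+jc<u\bigr].
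\end{equation}
Call $\mu\binom mjp^j(1-p)^{m-j}$ the \emph{mass} of term $j$. For fixed $m$, this term grows linearly from $0$ to its mass as $u$ crosses the range of $(m-j)a+jc$. Table~\ref{tab:terms} lists the terms that we use. Let $G_3(u)$ and $G_2(u)$ be the sums of the listed terms for $m=3$ and $m=2$, respectively.

\begin{table}[H]
\centering
\small
\begin{tabular}[t]{|c|c|c|c|c|}
\hline
\multicolumn{5}{|c|}{$m=3$}\\ \hline
Scheme & $j$ & mass & range & slope\\ \hline
1 & 0 & $152/45$ & $[0,22.8]$ & --\\
1 & 1 & $76/15$ & $[35.5,54.5]$ & $4/15$\\
2 & 0 & $4.096$ & $[22.8,42]$ & $16/75$\\
2 & 1 & $3.072$ & $[30.8,42]$ & $48/175$\\
2 & 2 & $0.768$ & $[38.8,42]$ & $6/25$\\ \hline
\end{tabular}
\quad
\begin{tabular}[t]{|c|c|c|c|c|}
\hline
\multicolumn{5}{|c|}{$m=2$}\\ \hline
Scheme & $j$ & mass & range & slope\\ \hline
1 & 0 & $76/15$ & $[0,15.2]$ & --\\
1 & 1 & $76/15$ & $[35.5,46.9]$ & $4/9$\\
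2 & all & $8$ & $[15.2,31.2]$ & --\\
3 & 0 & $4$ & $[31.2,47.2]$ & $1/4$\\
3 & 1 & $8$ & $[54.9,70.9]$ & $1/2$\\
4 & 0 & $11.9$ & $[47.2,71]$ & $1/2$\\ \hline
\end{tabular}
\caption{Terms of \eqref{eq:terms}. A dash marks a term that has reached its full mass wherever we use it.}
\label{tab:terms}
\end{table}

\noindent\textbf{Case 1: $29<u\le42$.} Here $m=3$. In Scheme~1 we have $3r\ge75.6>100-u$, so $\nu(r)\le3$ by \eqref{eq:nu}. The first row of the table then gives $C\ge152/45>3$, which suffices for $u\le32$.

For $u\ge32$ we also have $\nu(r)\le3$ in Scheme~2, because $3r\ge70.8>100-u$. Hence $C\ge G_3(u)$. On $[32,42]$, the slope of $G_3$ is at most
\[
\frac4{15}+\frac{16}{75}+\frac{48}{175}+\frac6{25}=\frac{174}{175}<1,
\]
and $G_3(42)=\frac{152}{45}+\frac{26}{15}+7.936>13$. It follows that $G_3(u)\ge13-(42-u)=u-29$.

\medskip
\noindent\textbf{Case 2: $42<u\le71$.} Here $m=2$. We show that the surplus $\Delta(u):=G_2(u)-(u-29)$ covers the loss from having $\nu(r)$ in place of $2$ in \eqref{eq:C}.

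For $u\in[47.2,70.9]$, the table gives
\[
\Delta(u)=\frac{332}{15}+\frac{u-47.2}{2}+\frac{(u-54.9)_+}{2}-(u-29)=\frac1{12}+\frac{(54.9-u)_+}{2}.
\]
On $[70.9,71]$ we have $\Delta(u)\ge\frac1{12}-\frac1{20}>0$. On $[42,47.2]$ the slope of $G_2$ is at most $\frac49+\frac14<1$, so $\Delta(u)\ge\Delta(47.2)>3.9$. In summary,
\begin{equation}\label{eq:surplus}
\Delta(u)\ge\begin{cases}3.9&\text{if }42<u\le47.2,\\ (54.9-u)_+/2&\text{if }47.2<u\le71.\end{cases}
\end{equation}

In Schemes 2, 4, and 5 we have $\kappa\in\{0,\infty\}$, so $q(s)$ does not depend on $s$. In Schemes 1 and 3, we change the variable from $t$ to $r$, using $|dr/dt|=\mu p$. This yields
\[
G_2(u)-C\le\int_{17.2}^{29}D(r)\,dr,\qquad D(r):=\frac{q(2)-q(\nu(r))}{p},
\]
where $p$ and $q$ refer to Scheme~1 for $r>25.2$ and to Scheme~3 for $r\le25.2$.

\emph{Scheme 1.} We have $2a<u\le2c$, so $\kappa\in\{1,2\}$. By \eqref{eq:nu}, $\nu(r)\le3$, and $\nu(r)=3$ is possible only if $u\le49.6$. The triple $(q(1),q(2),q(3))$ is $(\frac23,\frac49,\frac8{27})$ if $\kappa=1$, and it is $(1,\frac89,\frac{20}{27})$ if $\kappa=2$. So $D(r)\le-\frac13$ when $\nu(r)=1$, and $D(r)=\frac49$ when $\nu(r)=3$. In all cases,
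\[
D(r)\le\tfrac14(\nu(r)-2)+\tfrac14\one[u\le49.6].
\]

\emph{Scheme 3.} We have $u\le2c$, so $\kappa\le2$. Since $a$ decreases as $r$ increases, there is an $r_1\in[17.2,25.2]$ such that $\kappa=0$ for $r<r_1$ and $\kappa\ge1$ for $r>r_1$. If $\kappa=0$, then $D(r)=0$. If $\kappa=1$, then $D(r)=\frac12-2^{1-\nu(r)}\le\frac14(\nu(r)-2)$, because $\nu(r)$ is a positive integer. If $\kappa=2$, then $u>a+c=54.9+16t$, and so $100-u<50.4-16t=2r$. By \eqref{eq:nu}, $\nu(r)$ is then $1$ or $2$, and $D(r)$ is $-\frac12$ or $0$, respectively. Thus $D(r)\le\frac14(\nu(r)-2)$ for all $r\in(r_1,25.2]$.

Combining the two schemes gives
\[
G_2(u)-C\le\frac14\int_{r_1}^{29}(\nu(r)-2)\,dr+0.95\cdot\one[u\le49.6].
\]
The integral equals $\sum_i(y_i(v)-r_1)_+-2(29-r_1)$. If at most two of the $y_i(v)$ exceed $r_1$, this is at most $0$. Otherwise it is at most $(129-u-3r_1)-2(29-r_1)=71-u-r_1\le53.8-u$. Therefore
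\[
G_2(u)-C\le\frac{(53.8-u)_+}{4}+0.95\cdot\one[u\le49.6].
\]
The right side is at most $2.95+0.95=3.9$. It is also at most $(54.9-u)_+/2$: this is clear for $u>49.6$, and for $u\le49.6$ it reduces to $u\le52.2$. By \eqref{eq:surplus}, we get $G_2(u)-C\le\Delta(u)$, that is, $C\ge u-29$.

\medskip
\noindent\textbf{Case 3: $71<u\le100$.} Here $m=1$. Schemes 1--4 have total weight $47.3$ and satisfy $c<u$, so $\kappa=\infty$ in all of them. In Scheme~5 we have $\kappa=\infty$ whenever $a<u$, which contributes $u-47.3$ to \eqref{eq:C}. Hence $C\ge u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Since $w\ge0$, Lemma~\ref{lem:wpart} gives
\[
\E[w(U^+)]\le\frac1{100}\sum_{v\in V}w(v)\sum_{i=1}^ky_i(v)=\frac1{100}\sum_{i=1}^k\int_0^{29}w(Y_i(r))\,dr.
\]
We add the bound of Lemma~\ref{lem:gpart}. By Lemma~\ref{lem:contain} and monotonicity,
\[
\E[f(U)]\le\E[f(U^+)]\le\frac1{100}\sum_{i=1}^k\int_0^{29}f(Y_i(r))\,dr=1.29\sum_{i=1}^k\int_0^{29/129}f(\{v:x(v,i)\ge\theta\})\,d\theta.
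\]
By Lemma~\ref{lem:uniform}, for every $i\in[k]$,
\[
\E[f(S_i)]=\frac1{100}\int_0^{100}f(\{v:z_i(v)>\phi\})\,d\phi=1.29\int_{29/129}^1f(\{v:x(v,i)\ge\theta\})\,d\theta.
\]
Finally, $\sum_if(V_i)\le\sum_if(S_i)+f(U)$ by monotonicity and subadditivity. Taking expectations proves the theorem.
\end{proof}

\begin{remark}\label{rem:derand}
The algorithm can be made deterministic. By \eqref{eq:pointwise}, its cost is at most
\[
\Phi:=\sum_{i=1}^kf(S_i)+w(U^+)+\sum_{i\in P}g(X_i),
\]
and the proof shows that $\E[\Phi]\le1.29\,\val(x)$. Within a scheme, the two candidates for each $S_i$, the sets $X_i$, and the numbers $\kappa(u(v))$ change at only $O(nk)$ values of $t$. So we can try every scheme and one $t$ from each resulting interval. Once we also fix, for some labels, whether they belong to $P$, the conditional expectation of $\Phi$ can be computed from oracle values and binomial tail probabilities. The method of conditional expectations then selects $P$.
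\end{remark}

\subsection{Inapproximability}\label{sec:hard}

We work with the following version of the symmetry gap. It includes the setting of~\cite{BCJ24}, where $V=[k]\times[k]$, the terminals form the diagonal, and $\sigma$ is transposition.

\begin{definition}[Symmetry Gap]\label{def:gap}
A \emph{mirrored instance} consists of an instance of \mono{} with $\opt(f)>0$ and an involution $\sigma$ of $V$ that fixes every terminal and satisfies $f(\sigma(S))=f(S)$ for all $S\subseteq V$. A set $S$ is \emph{symmetric} if $\sigma(S)=S$, and a partition is symmetric if all its parts are. We write $\symopt(f)$ for the minimum cost of a symmetric multiway partition, and we set $\symgap(f):=\symopt(f)/\opt(f)$.
\end{definition}

\begin{theorem}\label{thm:gap-to-query}
Fix a mirrored instance $f$ and a number $\gamma$ with $1\le\gamma<\symgap(f)$. Every algorithm for \mono{} with expected approximation factor $\gamma$ makes $2^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.
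\end{theorem}

\begin{theorem}\label{thm:gap}
For every $\epsilon>0$, some mirrored instance has symmetry gap greater than $\alpha^*-\epsilon$.
\end{theorem}

Together, these two theorems give Theorem~\ref{thm:lower}. The first adapts known machinery, and the second is the new ingredient.

\subsubsection{Lower Bound from Symmetry Gap}

Statements like Theorem~\ref{thm:gap-to-query} originate in~\cite{Von13,EVW13}. We follow the hiding construction of Elmachtoub, Natura, and Neuwohner~\cite[Section~3]{ENN26}, with the one change that terminals are not replicated. We include the proof for completeness.

Let $T$ be the set of terminals, and let $M:=f(V)>0$. Choose $\lambda,\eta>0$ such that
\begin{equation}\label{eq:lambda}
(1-\eta)\,\symopt(f)>\gamma\,\bigl(\opt(f)+\lambda|V|\bigr).
\end{equation}
For a positive integer $N$, the new ground set is $X:=T\cup((V\setminus T)\times[N])$, with the same terminals. For $\pi\in\{0,1\}^N$, $S\subseteq X$, and $v\in V$, define
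\[
\xi^\pi_v(S):=\begin{cases}\one[v\in S]&\text{if }v\in T,\\[2pt] \frac1N\bigl|\{\ell\in[N]:(\sigma^{\pi_\ell}(v),\ell)\in S\}\bigr|&\text{if }v\notin T,\end{cases}
\qquad \bar\xi_v(S):=\frac{\xi^\pi_v(S)+\xi^\pi_{\sigma(v)}(S)}2.
\]
The number $\bar\xi_v(S)$ does not depend on $\pi$. For $W\subseteq V$, let $\psi(W)$ count the two-element orbits of $\sigma$ that have exactly one element in $W$. Set
\begin{align*}
h_\pi(S)&:=\min_{W\subseteq V}\Bigl\{f(W)+M\sum_{v\notin W}\xi^\pi_v(S)+\lambda\psi(W)\Bigr\},\\
h(S)&:=\min_{W\subseteq V}\Bigl\{f(W)+M\sum_{v\notin W}\bar\xi_v(S)\Bigr\}.
\end{align*}
Both functions are normalized and monotone. They are also submodular. Indeed, $\psi$ is the cut function of a matching, and each sum over $v\notin W$ is a non-negative combination of directed cut functions $\one[e\in S]\one[v\notin W]$. So the expressions in braces are submodular in the pair $(S,W)$, and minimizing over $W$ preserves submodularity.

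For fixed $S$, the expression that defines $h(S)$ is submodular and $\sigma$-invariant in $W$. If $W$ minimizes it, then so do $\sigma(W)$ and $W\cup\sigma(W)$. Hence it always has a symmetric minimizer.

\begin{claim}\label{clm:optima}
We have $\opt(h)\ge\symopt(f)$, and $\opt(h_\pi)\le\opt(f)+\lambda|V|$ for every $\pi$.
\end{claim}
\begin{proof}
Let $X_1,\ldots,X_k$ be a multiway partition of $X$, and let $W_i$ be a symmetric minimizer for $h(X_i)$. We build a symmetric multiway partition of $V$. Put $t_i$ in $V_i$. Put each non-terminal orbit in a part $V_i$ such that $W_i$ contains the orbit, or in $V_1$ if there is no such $i$.

Suppose that $v\in V_j\setminus W_j$. Either $v=t_j$, in which case $\bar\xi_v(X_j)=1$, or $v$ lies in no $W_i$. Since $\sum_i\bar\xi_v(X_i)=1$, in both cases $\sum_{i:\,v\notin W_i}\bar\xi_v(X_i)=1$. By monotonicity and subadditivity,
\[
\symopt(f)\le\sum_if(V_i)\le\sum_i\bigl(f(W_i)+M|V_i\setminus W_i|\bigr)\le\sum_ih(X_i).
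\]

For the second bound, let $O_1,\ldots,O_k$ be optimal for $f$, and take $X_i:=\{t_i\}\cup\{(v,\ell):\sigma^{\pi_\ell}(v)\in O_i\}$. Then $\xi^\pi_v(X_i)=\one[v\in O_i]$. The choice $W=O_i$ shows that $h_\pi(X_i)\le f(O_i)+\lambda|O_i|$.
\end{proof}

\begin{claim}\label{clm:agree}
For fixed $S\subseteq X$ and uniformly random $\pi$, we have $\Pr[h_\pi(S)\ne h(S)]\le2|V|e^{-2N\lambda^2/M^2}$.
\end{claim}
\begin{proof}
For $v\notin T$, the number $\xi^\pi_v(S)$ is an average of $N$ independent $\{0,1\}$-valued variables, and its mean is $\bar\xi_v(S)$. By Hoeffding's inequality, outside an event of the stated probability we have $|\xi^\pi_v(S)-\bar\xi_v(S)|\le\lambda/M$ for all $v\in V$. These differences sum to zero on each orbit. So, for every $W\subseteq V$,
\[
M\,\Bigl|\sum_{v\notin W}\bigl(\xi^\pi_v(S)-\bar\xi_v(S)\bigr)\Bigr|\le\lambda\psi(W).
\]
This gives $h_\pi(S)\ge h(S)$. A symmetric minimizer $W$ for $h(S)$ has $\psi(W)=0$, which gives $h_\pi(S)\le h(S)$.
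\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap-to-query}]
Suppose that the algorithm makes at most $s$ queries on ground sets of size $n=|X|$. Fix its random bits and run it on $h$. Its queries and its $k$ output parts do not depend on $\pi$. By Claim~\ref{clm:agree}, the functions $h_\pi$ and $h$ agree on all these sets, except with probability at most
\[
\eta':=2(s+k)|V|e^{-2N\lambda^2/M^2}.
\]
When they agree, the algorithm returns the same partition on $h_\pi$, and Claim~\ref{clm:optima} shows that its cost is at least $\symopt(f)$. Averaging over the random bits, we find a $\pi$ for which the expected cost on $h_\pi$ is at least $(1-\eta')\symopt(f)$. Claim~\ref{clm:optima} and \eqref{eq:lambda} now force $\eta'>\eta$. Hence $s=2^{\Omega(N)}=2^{\Omega(n)}$.
\end{proof}

\subsubsection{Symmetry Gap}

We now prove Theorem~\ref{thm:gap}. A \emph{cell} is a pair $(i,j)$ of positive integers; it lies in row $i$ and column $j$. For $m\ge1$, let $\mathbf a_j^m:=(1,j,\ldots,j^{m-1})\in\R^m$. Any $m$ of these vectors are linearly independent. For a finite set $S$ of cells, define
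\[
\rho_m(S):=\dim\operatorname{span}\{\mathbf a_i^m\otimes\mathbf a_j^m:(i,j)\in S\}.
\]
This is the matroid rank function associated with a product of two Reed--Solomon codes. It is invariant under transposition. Since dimensions multiply under tensor products,
\begin{equation}\label{eq:product}
\rho_m(I\times J)=\min\{|I|,m\}\cdot\min\{|J|,m\}.
\end{equation}
We need one more property, which describes the effect of removing a row and the matching column.

\begin{lemma}\label{lem:peel}
Let $m\ge2$. Suppose that $S$ has $d$ cells in row $i$ and $d$ cells in column $i$, and let $S'$ be the set of its cells that lie in neither. Then
\[
\rho_m(S)\ge2\min\{d,m\}-1+\rho_{m-1}(S').
\]
\end{lemma}
\begin{proof}
Define the linear map $\Lambda:\R^m\to\R^{m-1}$ by $\Lambda(s_1,\ldots,s_m):=(s_2-is_1,\ldots,s_m-is_{m-1})$. Then $\Lambda\mathbf a^m_j=(j-i)\mathbf a^{m-1}_j$. Restrict $\Lambda\otimes\Lambda$ to the span of the vectors of $S$. Each cell of $S'$ is mapped to a non-zero multiple of its vector for the parameter $m-1$. So the image has dimension at least $\rho_{m-1}(S')$.

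The kernel contains the vectors of the cells in row $i$ and of those in column $i$. These span two subspaces, each of dimension $\min\{d,m\}$. The subspaces lie in $\mathbf a_i^m\otimes\R^m$ and $\R^m\otimes\mathbf a_i^m$, which meet in a line. So the kernel has dimension at least $2\min\{d,m\}-1$. The rank--nullity theorem completes the proof.
\end{proof}

\begin{definition}\label{def:instance}
Let $k\ge3$ and $b:=\lceil p^*k\rceil$, so that $2\le b\le k$. The ground set $V$ consists of the grid $Q:=[k]\times[k]$ and $k$ further elements $t_1,\ldots,t_k$, which are the terminals. The involution $\sigma$ transposes $Q$ and fixes the terminals. For $m\in\{b,\ldots,k\}$, let
\[
B_{i,m}:=\{(i,j),(j,i):k<j\le k+m-b\},\qquad
f_m(S):=\rho_m\Bigl((S\cap Q)\cup\bigcup_{i:\,t_i\in S}B_{i,m}\Bigr).
\]
Let $m$ be a random element of $\{b,\ldots,k\}$ with $\Pr[m\ge j]=b/j$ for $b\le j\le k$. Define
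\[
f(S):=\E_m[f_m(S)],\qquad \bar m:=\E[m]=b+\sum_{j=b+1}^k\frac bj.
\]
\end{definition}

The sets $Q,B_{1,m},\ldots,B_{k,m}$ are pairwise disjoint and closed under transposition. Hence each $f_m$ is normalized, monotone, submodular, and $\sigma$-invariant, and so is $f$. Also $\opt(f)\ge f(V)>0$. Thus $f$ is a mirrored instance. We bound its two optima in turn.

\begin{lemma}\label{lem:opt}
$\opt(f)\le k(2\bar m-b)$.
\end{lemma}
\begin{proof}
Let $V_i$ consist of $t_i$ and row $i$ of $Q$. Among the cells that define $f_m(V_i)$, those in row $i$ have rank at most $m$, and there are $m-b$ others. So $f_m(V_i)\le2m-b$.
\end{proof}

\begin{lemma}\label{lem:symopt}
$\symopt(f)\ge2k\bar m-b^2-4k$.
\end{lemma}
\begin{proof}
Let $V_1,\ldots,V_k$ be a symmetric multiway partition. Let $d_i$ be the number of cells of $V_i\cap Q$ in row $i$; by symmetry, this is also the number in column $i$. Let $V_i'$ be the set of cells of $V_i\cap Q$ that lie in neither. Put $I:=\{i:d_i<b\}$ and $s:=|I|$.

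Fix $m$. The set of cells that defines $f_m(V_i)$ has $d_i+m-b$ cells in row $i$ and equally many in column $i$. Lemma~\ref{lem:peel} gives
\begin{equation}\label{eq:part}
f_m(V_i)\ge2(m-b)+2\min\{d_i,b\}-1+\rho_{m-1}(V_i').
\end{equation}
A cell $(i,j)\in I\times I$ belongs to $\bigcup_\ell V_\ell'$ unless it lies in $V_i$ or in $V_j$. There are at most $2\sum_{i\in I}d_i$ such exceptions, and each has rank one. By subadditivity and \eqref{eq:product},
\[
\sum_{i=1}^k\rho_{m-1}(V_i')+2\sum_{i\in I}d_i\ \ge\ \min\{s,m-1\}^2\ \ge\ \min\{s,m\}^2-2k.
\]
We sum \eqref{eq:part} over $i$ and use $\sum_i\min\{d_i,b\}=b(k-s)+\sum_{i\in I}d_i$. The result is
\[
\sum_{i=1}^kf_m(V_i)\ge2km-2bs+\min\{s,m\}^2-3k.
\]

The number $s$ does not depend on $m$. It therefore remains to show that $\E_m[\min\{s,m\}^2]\ge2bs-b^2-k$. If $s\le b$, the left side is $s^2\ge2bs-b^2$. If $s>b$, it equals
\[
b^2+\sum_{j=b+1}^s(2j-1)\frac bj\ \ge\ b^2+(s-b)(2b-1)\ \ge\ 2bs-b^2-k.\qedhere
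\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $L:=\ln(1/p^*)$. As $k\to\infty$, we have $b/k\to p^*$ and $\bar m/k\to p^*(1+L)$. By Lemmas~\ref{lem:opt} and~\ref{lem:symopt},
\[
\liminf_{k\to\infty}\symgap(f)\ge\frac{2(1+L)-p^*}{2(1+L)-1}=1+\frac{1-p^*}{1+2L}.
\]
Equation \eqref{eq:pstar} says that $1+2L=2(1-p^*)/p^*$. So the right side is $1+p^*/2=\alpha^*$.
\end{proof}

\section{Half-Integral Solutions}

This section proves Theorem~\ref{thm:half}. Throughout, $\beta:=p^*/2=\alpha^*-1$.

\subsection{Approximation Algorithm}

Let $x$ be a half-integral feasible solution of \eqref{eq:rel}. Put $C_i:=\{v:x(v,i)=1\}$ and $D_i:=\{v:x(v,i)\ge1/2\}$, so that
\[
\val(x)=\frac12\sum_{i=1}^k\bigl(f(C_i)+f(D_i)\bigr).
\]

\begin{algorithm}[H]
\caption{Rounding a half-integral solution}\label{alg:half}
\begin{algorithmic}
\State Draw $p\in[p^*,1]$ with $\Pr[p>q]=\beta/q$ for all $q\in[p^*,1)$
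\State Form $P\subseteq[k]$ by including each label independently with probability $p$
\State Set $S_i\gets C_i$ for $i\in P$, $S_i\gets D_i$ for $i\notin P$, and $U\gets V\setminus\bigcup_iS_i$
\State Put each $v\notin U$ in the part $V_i$ with the least $i$ such that $v\in S_i$, and add $U$ to $V_k$
\State \Return $V_1,\ldots,V_k$
\end{algorithmic}
\end{algorithm}

The distribution of $p$ has an atom of mass $1/2$ at $p^*$ and an atom of mass $\beta$ at $1$.

\begin{theorem}\label{thm:halfround}
Algorithm~\ref{alg:half} returns a multiway partition of expected cost at most $\alpha^*\val(x)$.
\end{theorem}

Again the work lies in bounding the cost of $U$. For distinct labels $i$ and $j$, let $E_{ij}:=D_i\cap D_j$. These sets are disjoint for distinct unordered pairs. For $A\subseteq[k]$, let
\[
E(A):=\bigcup_{i,j\in A,\ i\ne j}E_{ij},\qquad E_i(A):=\bigcup_{j\in A\setminus\{i\}}E_{ij}.
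\]
Then $U=E(P)$. Let $P_q$ contain each label independently with probability $q$, and define the polynomials
\[
F(q):=\E[f(E(P_q))],\qquad H(q):=\sum_{i=1}^k\E[f(E_i(P_q))].
\]
We have $F(0)=H(0)=0$ and $H(1)\le\sum_if(D_i)$.

\begin{lemma}\label{lem:derivative}
On $[0,1]$, the derivative $H'$ is non-increasing and $F'(q)\le qH'(q)$.
\end{lemma}
\begin{proof}
For a function $\varphi$ on subsets of $[k]$, write $\partial_j\varphi(A):=\varphi(A\cup\{j\})-\varphi(A\setminus\{j\})$. Differentiating the multilinear extension of $\varphi$ gives
\[
\frac{d}{dq}\E[\varphi(P_q)]=\sum_j\E[\partial_j\varphi(P_q)].
\]
Let $\varphi(A):=f(E(A))$ and $\varphi_i(A):=f(E_i(A))$. Each $\varphi_i$ is submodular, so $\partial_j\varphi_i(A)$ is non-increasing in $A$. Hence $H'$ is non-increasing.

Fix $A$ and $j$, and let $A':=A\setminus\{j\}$. The set $E(A\cup\{j\})$ arises from $E(A')$ by adding the sets $E_{ij}$ with $i\in A'$. For each such $i$ we have $E_i(A')\subseteq E(A')$. Submodularity of $f$ therefore gives
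\[
\partial_j\varphi(A)\le\sum_{i\in A'}\bigl(f(E_i(A')\cup E_{ij})-f(E_i(A'))\bigr)=\sum_{i\ne j}\one[i\in A]\,\partial_j\varphi_i(A).
\]
The value $\partial_j\varphi_i(A)$ does not depend on whether $i\in A$, and $\partial_i\varphi_i=0$. Setting $A=P_q$, taking expectations, and summing over $j$ gives $F'(q)\le qH'(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfround}]
Each terminal $t_i$ lies in $S_i$ only, so the output is a multiway partition. By Lemma~\ref{lem:derivative},
\[
\E[f(U)]=\E[F(p)]=\int_0^1\Pr[p>q]\,F'(q)\,dq\le\int_0^{2\beta}qH'(q)\,dq+\beta\int_{2\beta}^1H'(q)\,dq.
\]
Since $H'$ is non-increasing, $\int_0^{2\beta}(q-\beta)H'(q)\,dq\le H'(\beta)\int_0^{2\beta}(q-\beta)\,dq=0$. Therefore
\[
\E[f(U)]\le\beta H(1)\le\beta\sum_{i=1}^kf(D_i).
\]
By \eqref{eq:pstar}, each label belongs to $P$ with probability $\E[p]=\beta(2+\ln(1/p^*))=(1+\beta)/2$. The cost is at most $\sum_if(S_i)+f(U)$, so its expectation is at most
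\[
\sum_{i=1}^k\Bigl(\frac{1+\beta}2f(C_i)+\frac{1-\beta}2f(D_i)+\beta f(D_i)\Bigr)=(1+\beta)\val(x).\qedhere
\]
\end{proof}

\subsection{Integrality Gap}

Consider a mirrored instance $f$ with an optimal partition $O_1,\ldots,O_k$, and define
\[
x(v,i):=\tfrac12\bigl(\one[v\in O_i]+\one[v\in\sigma(O_i)]\bigr).
\]
This is a half-integral feasible solution of \eqref{eq:rel} with $x(\sigma(v),i)=x(v,i)$. By submodularity and $\sigma$-invariance,
\begin{equation}\label{eq:average}
\val(x)=\frac12\sum_{i=1}^k\bigl(f(O_i\cap\sigma(O_i))+f(O_i\cup\sigma(O_i))\bigr)\le\opt(f).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The first statement is Theorem~\ref{thm:halfround}. For the second, merge each orbit of $\sigma$ into a single element. The result is an instance of \mono{} with optimum $\symopt(f)$. The solution $x$ induces a half-integral solution of the same value for this instance. By \eqref{eq:average}, every multiway partition of the merged instance costs at least $\symgap(f)\val(x)$. By Theorem~\ref{thm:gap}, the factor $\symgap(f)$ can exceed any constant smaller than $\alpha^*$.
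\end{proof}

\begin{corollary}\label{cor:limit}
The supremum of $\symgap(f)$ over all mirrored instances is exactly $\alpha^*$.
\end{corollary}
\begin{proof}
Algorithm~\ref{alg:half} puts elements with equal fractional assignments in the same part. Applied to the solution $x$ above, it therefore returns a symmetric partition. Theorem~\ref{thm:halfround} and \eqref{eq:average} give $\symopt(f)\le\alpha^*\opt(f)$. Theorem~\ref{thm:gap} gives the matching lower bound.
\end{proof}

\end{document}
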